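# A sequential penalty method attaining the two-point bound for smooth intensities of independent counting processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent counting processes in the multiplicative intensity model, each with a bounded number of jumps and bounded total exposure. Censoring, entry times and covariates are noninformative but otherwise arbitrary. The log intensity ranges over a known bounded, closed, convex subset of a Hilbert space with bounded reproducing kernel. We prove that two convex hypotheses can be tested as well as their closest pair, up to constants, and that the minimax error for every continuous linear functional has the order of the two-point modulus. If the class is also compact in the uniform norm, as Sobolev balls of order greater than 1/2 are, then the error exponent and the minimax error are asymptotically equal to their two-point values as the error probability tends to zero. This holds uniformly in the sample size, the observation scheme and the functional. Examples show that penalized maximum likelihood can miss the bound by a power of the sample size for every smoothing parameter, and that the testing result fails for Sobolev order less than 1/2.

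*Key words and phrases:* Counting processes, multiplicative intensity, censored data, Chernoff information, modulus of continuity, minimax estimation, weighted likelihood.

## 1. Introduction

How accurately can a given feature of a smooth intensity be estimated under a given pattern of censoring? Antoniadis (1989) studied a penalized estimator of the log intensity in the model of Aalen (1978). He replaced the likelihood by a weighted version and compared the estimator with the solution of a linearized problem. This comparison requires a risk set of order $n$ at all times and a lower bound on the amount of smoothing. Cox and O'Sullivan (1990) and Gu (1996) developed the approach further. Global risk bounds and posterior contraction rates were obtained by Reynaud-Bouret (2006), Baraud and Birgé (2009), Comte *et al.* (2011) and Castillo and van der Pas (2021). These results do not determine the attainable accuracy for a general functional under a general observation scheme.

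There is a natural candidate for the answer. No estimator can resolve the values of a functional at two intensities that the data cannot tell apart. Let $\kappa(\theta,\theta')$ be the Chernoff information between the laws of the whole sample. At error probability $e^{-L}$, this reasoning suggests the half-width

$$\omega(L)=\tfrac12\sup\{|\ell(\theta')-\ell(\theta)|:\ \theta,\theta'\in\Theta,\ \kappa(\theta,\theta')\le L\} \tag{1.1}$$

for a linear functional $\ell$ on a class $\Theta$.

Bounds of this kind are known to be attainable, up to constants, when the distributions or their mean parameters form a convex set. See Le Cam (1986), Donoho and Liu (1991), Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Goldenshluger *et al.* (2015) and Juditsky and Nemirovski (2020) treat finite unions of such sets. This theory covers Poisson counts with a convex set of means. A convex set of log intensities is not of this type. For survival data, even a convex set of hazards does not give a convex set of laws.

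Nonlinear models are usually handled by linearization, under conditions on the design. For instance, the logistic regression bounds of Jun *et al.* (2021) require all leverages to be smaller than the reciprocal of the dimension. Tuo and Zou (2024) treat general functionals of kernel estimators in the linear regression model with a regular design. Exact large deviation constants for a number of specific models are given by Puhalskii and Spokoiny (1998).

We show that (1.1) is the answer for independent counting processes with bounded numbers of jumps and bounded exposures, when $\Theta$ is a bounded, closed, convex set in a Hilbert space with bounded kernel. The minimax half-width is of order $\omega(L)$ for all $L\ge1$. If $\Theta$ is also compact in the uniform norm, it equals $(1+o(1))\,\omega(L)$ as $L\to\infty$. Both statements are uniform in the sample size, the functional and the noninformative observation scheme. The risk set may vanish anywhere, and the functional need not be regular or even identifiable.

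The proof uses a likelihood ratio between two candidate intensities, each updated by a penalized gradient step after every individual. Likelihood ratios with predictable estimates are familiar from Robbins and Siegmund (1974). The gradient inequality we use is due to Zinkevich (2003), and such inequalities have been turned into tail bounds and tests by Rakhlin and Sridharan (2017) and Shekhar and Ramdas (2024). Combining pairwise tests into an estimator follows Le Cam (1986), Donoho and Liu (1991) and Birgé (2006). The ingredient that appears to be new is the weighted likelihood (3.1), which gives the dominant linearization error a favorable sign.

Section 2 describes the model and Section 3 the procedure. Tests are analyzed in Section 4 and estimators in Section 5. Section 6 contains applications and two counterexamples.

## 2. Formulation of the model—notation and conventions

For each individual $i=1,\dots,n$ we observe three processes on $[0,T]$: a counting process $N_i$, a nonnegative predictable exposure process $Y_i$, and a predictable process $X_i$ with values in a measurable space $\mathcal X$. Under $P_\theta$ the intensity of $N_i$ is

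$$Y_i(t)\,\alpha_\theta(X_i(t)),\qquad \alpha_\theta=\psi\circ\theta,$$

where $\psi$ is known. The main case is $\psi=\exp$. Taking $X_i(t)=t$ gives Aalen's model, and $X_i(t)=(t,Z_i(t))$ allows time-dependent covariates.

For a bounded measurable function $f$ on $\mathcal X$, write

$$N_i(f)=\int_0^T f(X_i(t))\,dN_i(t),\qquad \nu_i(f)=\int_0^T f(X_i(t))Y_i(t)\,dt .$$

An additional subscript $t$ restricts the integrals to $[0,t]$. To a pair $z=(\theta_1,\theta_2)$ we attach

$$\alpha_j=\alpha_{\theta_j},\qquad u=\theta_2-\theta_1,\qquad d=\log(\alpha_2/\alpha_1),\qquad l_i(z)=N_i(d)-\nu_i(\alpha_2-\alpha_1).$$

For $0\le s\le 1$, put

$$\rho_{i,s}(z)=E_{\theta_1}e^{s\,l_i(z)},\qquad \kappa_s(z)=-\sum_{i=1}^n\log\rho_{i,s}(z),\qquad \kappa(z)=\max_{0\le s\le1}\kappa_s(z).$$

Under the assumptions below, $\kappa$ is the information of Chernoff (1952) for the whole sample, and it is symmetric in $\theta_1,\theta_2$. For two sets, $\kappa(A_1,A_2)$ denotes the infimum of $\kappa$ over $A_1\times A_2$.

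We write $d_+$ and $d_-$ for the positive and negative parts of $d$, and $\varphi(x)=e^x-1-x$. The family of laws of $(N_i,Y_i,X_i)_{i\le n}$ is called the *observation scheme*. It includes $n$ and the laws of censoring and covariates.

## 3. A sequential penalty method for comparing two sets of intensities

### 3.1 *The basic principle*

Let $A_1,A_2$ be nonempty closed convex sets of parameters in a Hilbert space $H$. Given a current pair $z\in A_1\times A_2$, individual $i$ supplies two criteria:

$$\begin{aligned}G_i^1(\theta;z)&=N_i(d_+\log\alpha_\theta)-\nu_i(d_-\alpha_\theta),\\ G_i^2(\theta;z)&=N_i(d_-\log\alpha_\theta)-\nu_i(d_+\alpha_\theta).\end{aligned} \tag{3.1}$$

The first can be written as

$$\nu_i(d\,\alpha_\theta)+\{N_i(d_+\log\alpha_\theta)-\nu_i(d_+\alpha_\theta)\}.$$

Its first term draws the candidate towards its opponent. The term in braces is a weighted log-likelihood like that of Antoniadis (1989), with $d_+$ in place of the reciprocal of the risk set.

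Let $\nabla_i^j(z)\in H$ be the gradient of $G_i^j(\cdot\,;z)$ at $\theta_j$, with $d$ held fixed. Choose any nonrandom $z_1\in A_1\times A_2$, a number $\lambda\ge1$ and an ordering $\pi$ of the individuals. Define $z_k=(\theta_{1,k},\theta_{2,k})$ recursively by

$$\theta_{j,k+1}=\operatorname*{argmax}_{\theta\in A_j}\Big\{\langle\nabla^j_{\pi(k)}(z_k),\theta\rangle-\frac\lambda2\|\theta-\theta_{j,k}\|^2\Big\}. \tag{3.2}$$

This is the projection of $\theta_{j,k}+\lambda^{-1}\nabla^j_{\pi(k)}(z_k)$ on $A_j$, so it exists and is unique. Set

$$S^\pi=\sum_{k=1}^n l_{\pi(k)}(z_k),\qquad S=\frac1{n!}\sum_\pi S^\pi .$$

We say that $A_2$ *wins* if $S>0$, and that $A_1$ wins otherwise. Exchanging the two sets changes $S$ into $-S$. The construction uses no knowledge of the laws of censoring or covariates.

### 3.2 *Assumptions on the parameter class and the observations*

ASSUMPTIONS A.

(i) $H$ is a separable Hilbert space of measurable functions on $\mathcal X$, with $\|h\|_\infty\le\|h\|$.

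(ii) $\Theta\subset H$ is closed and convex, has diameter at most $D$, and its elements take values in a compact interval $I$.

(iii) On $I$, the function $\psi$ is twice continuously differentiable, convex and log-concave, with $\psi>0$ and $\psi'>0$.

(iv) For each $\varepsilon>0$, finitely many closed uniform-norm balls of diameter $\varepsilon$ cover $\Theta$. Their minimal number is $\mathcal N(\varepsilon)$.

Condition (i) says that the reproducing kernel is bounded, with a normalization. Condition (iii) holds for $\psi=\exp$. It also holds for $\psi(x)=x$ and $\psi(x)=x^2$ when $I\subset(0,\infty)$.

ASSUMPTIONS B.

(i) The individuals are independent under each $P_\theta$.

(ii) Observation is noninformative: the law of individual $i$ under $\theta_2$ has density $e^{l_i(z)}$ with respect to its law under $\theta_1$.

(iii) $N_i(T)\le M$ and $\int_0^TY_i(t)\,dt\le M$.

The individuals need not be identically distributed. Assumptions A(i)–(iii) and B are in force in Sections 4 and 5, while A(iv) is used only where stated. The letters $c,C$ denote positive constants that depend only on $D,I,\psi,M$ and may change from line to line.

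### 3.3 *Definition of the tests*

Let $\Theta_1,\Theta_2$ be nonempty closed convex subsets of $\Theta$. The *direct test* applies Subsection 3.1 to these sets, with a constant $\lambda=\lambda_0$ specified below, and chooses the winner.

Under A(iv), the *refined test* at scale $\varepsilon$ first intersects each $\Theta_j$ with the $\mathcal N(\varepsilon)$ balls. The nonempty intersections, called cells, are closed and convex. Each cell of $\Theta_1$ is compared with each cell of $\Theta_2$, using $\lambda=1/\varepsilon$. The test chooses $\Theta_1$ if one of its cells wins all its comparisons, and chooses $\Theta_2$ otherwise.

## 4. Finite-sample properties of the tests

### 4.1 *Preliminary facts on the Chernoff information*

Fix any $\theta^\circ\in\Theta$ and put $\mu(f)=\sum_iE_{\theta^\circ}\nu_i(f)$. By B(iii), $|l_i(z)|\le C$. Thus the laws of one individual under different parameters have densities between $c$ and $C$ with respect to one another, and $c\le\rho_{i,s}\le1$.

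For bounded measurable $f,b$, let $Z(t)=\exp\{N_{i,t}(f)-\nu_{i,t}(b)\}$. This bounded process satisfies $dZ=Z(t-)\{(e^f-1)\,dN_i-bY_i\,dt\}$. Consequently,

$$E_\theta Z(T)=1+E_\theta\int_0^TZ(t-)\,[\alpha_\theta(e^f-1)-b](X_i(t))\,Y_i(t)\,dt. \tag{4.1}$$

LEMMA 4.1. *We have $1-\rho_{i,s}(z)=q_{i,s,z}(u)$, where*

$$q_{i,s,z}(h)=s(1-s)\,E_{\theta^\circ}\int_0^TV_{i,s,z}(t)\,h(X_i(t))^2\,Y_i(t)\,dt .$$

*The random weights satisfy $|\log V_{i,s,z}|\le C$. Changing each component of $z$ by at most $\varepsilon$ in the uniform norm changes $\log V_{i,s,z}$ by at most $C\varepsilon$.*

PROOF. Put $k_s(d)=s\varphi(d)-\varphi(sd)$. Formula (4.1), with $\theta=\theta_1$, $f=sd$ and $b=s(\alpha_2-\alpha_1)$, gives

$$1-\rho_{i,s}(z)=E_{\theta_1}\int_0^Te^{s\,l_{i,t-}(z)}\,[\alpha_1k_s(d)](X_i(t))\,Y_i(t)\,dt. \tag{4.2}$$

The integral formulas for divided differences give

$$k_s(d)=s(1-s)d^2\iint_{x,y\ge0,\ x+y\le1}e^{(sx+y)d}\,dx\,dy,\qquad d=u\int_0^1(\log\psi)'(\theta_1+xu)\,dx .$$

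Insert these in (4.2) and change the measure to $P_{\theta^\circ}$. Apart from $s(1-s)u^2Y_i$, every factor has a logarithm that is bounded and Lipschitz in $z$ for the uniform norm, by A(iii) and B(iii). □

Let $\Phi(x)=-\log(1-x)$. For $0\le x\le1-c$ we have $x\le\Phi(x)\le Cx$ and $\Phi'(x)\le C$. Hence, for $0\le a\le1$,

$$\Phi(ax)\ge c\,a\,\Phi(x),\qquad \Phi(ax)\ge\{1-C(1-a)\}\Phi(x). \tag{4.3}$$

LEMMA 4.2. (a) *We have*

$$c\,s(1-s)\mu(u^2)\le\kappa_s(z)\le Cs(1-s)\mu(u^2).$$

*In particular, the maximum defining $\kappa$ is attained in $[s_0,1-s_0]$ for a constant $s_0>0$.*

(b) *If $A_1,A_2\subset\Theta$ are convex and have uniform diameter at most $\varepsilon$, there is $s\in[s_0,1-s_0]$ with*

$$\inf_{A_1\times A_2}\kappa_s\ge(1-C\varepsilon)\,\kappa(A_1,A_2).$$

(c) *For $0\le t\le1$,*

$$\kappa(\theta_1,\theta_1+tu)\le\min\{Ct^2,\ 1-c\,t(1-t)\}\;\kappa(\theta_1,\theta_2).$$

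PROOF. Part (a) follows from Lemma 4.1, since $-\log\rho_{i,s}=\Phi(1-\rho_{i,s})$.

For (b), let $p$ be a finitely supported probability on $A_1\times A_2$, with barycenter $\bar z$. On this product set the quadratic forms $q_{i,s,z}$ agree up to factors $e^{\pm C\varepsilon}$. Convexity of $q_{i,s,\bar z}$ therefore gives

$$\int(1-\rho_{i,s})\,dp\ge e^{-C\varepsilon}\{1-\rho_{i,s}(\bar z)\}.$$

By convexity of $\Phi$ and (4.3), $\int\kappa_s\,dp\ge(1-C\varepsilon)\kappa_s(\bar z)$. The left side is affine in $p$, and is continuous and concave in $s$ on the compact interval $[s_0,1-s_0]$. For such a function the maximum over $s$ and the infimum over $p$ may be interchanged (Fan (1953)). This proves (b).

The bound $Ct^2$ in (c) follows from (a). For the other bound, write

$$l_i(\theta_1,\theta_1+tu)-t\,l_i(z)=N_i(v)+\nu_i(w),$$

where $v\ge0$ and $w\ge0$ are the gaps in the convexity inequalities for $-\log\psi$ and $\psi$. The second derivatives of these two functions cannot vanish together, because $\psi'>0$. Thus $v+w\ge c\,t(1-t)u^2$. Using $e^x\ge1+x$, we obtain

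$$\rho_{i,s}(\theta_1,\theta_1+tu)\ge\rho_{i,st}(z)+c\,s\,t(1-t)E_{\theta^\circ}\nu_i(u^2).$$

Since $\log x-\log y\ge x-y$ for $0<y\le x\le1$, it follows that

$$\kappa_s(\theta_1,\theta_1+tu)\le\kappa_{st}(z)-c\,s\,t(1-t)\mu(u^2).$$

Maximize over $s\in[s_0,1-s_0]$ and use (a). □

Comparing $z$ with $(\theta,\theta)$ in Lemma 4.1 also relates $\kappa$ to Fisher information. If $\theta_1$ and $\theta_2$ are uniformly within $\varepsilon$ of $\theta\in\Theta$, then

$$\kappa(z)=\frac{1+O(\varepsilon)}8\sum_iE_\theta\,\nu_i\Big(u^2\,\frac{\psi'(\theta)^2}{\psi(\theta)}\Big). \tag{4.4}$$

### 4.2 *An exponential inequality*

Let $A_1,A_2\subset\Theta$ be closed and convex, with uniform diameter at most $\varepsilon\le|I|$. Suppose that the true parameter $\theta$ lies in $A_1$. For $z\in A_1\times A_2$, define

$$U_i(z)=l_i(z)+G^1_i(\theta_1;z)-G^1_i(\theta;z)+\frac1{2\lambda}\|\nabla_i^1(z)\|^2 .$$

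LEMMA 4.3. *There is a constant $C_0$ with the following property. Let $0<s<1$ and $\lambda\ge1$, and put*

$$\beta=\frac{C_0(s\varepsilon+\lambda^{-1})}{1-s},\qquad a=(1-\beta)\,e^{-C_0(\varepsilon+1/\lambda)}.$$

*If $\beta\le1$, then for every nonrandom $z\in A_1\times A_2$,*

$$E_\theta\, e^{sU_i(z)}\le1-a\{1-\rho_{i,s}(z)\}.$$

PROOF. The gradient represents the functional

$$h\mapsto N_i\big(d_+(\log\psi)'(\theta_1)h\big)-\nu_i\big(d_-\psi'(\theta_1)h\big).$$

By A(i), its norm is at most $C\{N_i(|d|)+\nu_i(|d|)\}$. The Cauchy–Schwarz inequality and B(iii) give

$$\tfrac12\|\nabla_i^1(z)\|^2\le C_1\{N_i(d^2)+\nu_i(d^2)\}.$$

Write $\alpha=\alpha_\theta$ and $g=\log(\alpha_1/\alpha)$, so that $|g|\le C\varepsilon$. Then $sU_i(z)\le N_i(f)-\nu_i(b)$, where

$$f=s\Big(d+d_+g+\frac{C_1d^2}\lambda\Big),\qquad b=s\Big(\alpha_2-\alpha_1+d_-(\alpha_1-\alpha)-\frac{C_1d^2}\lambda\Big).$$

We have $\alpha_2-\alpha_1=\alpha_1d+\alpha_1\varphi(d)$, $\ d+d_-=d_+$ and $\alpha-\alpha_1+\alpha g=-\alpha\varphi(g)$. These give the identity

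$$\begin{aligned}\alpha(e^f-1)-b={}&-\alpha_1k_s(d)-s\,d_+\alpha\,\varphi(g)\\&+\{\alpha\varphi(f)-\alpha_1\varphi(sd)\}+\frac{sC_1(1+\alpha)d^2}\lambda .\end{aligned} \tag{4.5}$$

The second term is of first order in $d$, so it could dominate the information term $\alpha_1k_s(d)$. The choice (3.1) makes it nonpositive, and we discard it.

For the third term, note that

$$|f|\le Cs|d|,\qquad |f-sd|\le Cs|d|(\varepsilon+\lambda^{-1}),\qquad |\alpha-\alpha_1|\le C\varepsilon .$$

It is therefore at most $Cs^2d^2(\varepsilon+\lambda^{-1})$. Since $\alpha_1k_s(d)\ge c\,s(1-s)d^2$, a large enough $C_0$ gives

$$\alpha(e^f-1)-b\le-(1-\beta)\,\alpha_1k_s(d).$$

Apply (4.1). By B(iii), the corresponding process $Z$ satisfies $Z(t)\ge e^{-C(\varepsilon+1/\lambda)}e^{s\,l_{i,t}(z)}$. Also, the density of individual $i$ under $\theta$ with respect to $\theta_1$ is at least $e^{-C\varepsilon}$. Comparison with (4.2) proves the lemma. □

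The next lemma accounts for differences between individuals.

LEMMA 4.4. *Let $\Delta\subset H$ be closed and convex, with diameter at most $2D$. Let $F_1,\dots,F_n$ be nonnegative, convex and differentiable on $\Delta$, with $\|\nabla F_i\|^2\le CF_i$. Put $F^*=\min_\Delta\sum_iF_i$. If $\pi$ is a uniform random permutation and $u_k\in\Delta$ depends only on $\pi(1),\dots,\pi(k-1)$, then*

$$E_\pi\sum_kF_{\pi(k)}(u_k)\ge F^*-C\sqrt{F^*}.$$

PROOF. Let $u^*$ be a minimizer, let $v_i=\nabla F_i(u^*)$, and let $\bar v$ be the mean of the $v_i$. Then $\langle\bar v,u-u^*\rangle\ge0$ on $\Delta$.

Let $\bar v_k$ be the mean of the $m=n-k+1$ vectors not used before step $k$. The variance formula for sampling without replacement gives

$$E_\pi\|\bar v_k-\bar v\|^2\le\frac1{nm}\sum_i\|v_i\|^2\le\frac{CF^*}{nm}.$$

By convexity and conditioning on the first $k-1$ positions,

$$E_\pi\sum_kF_{\pi(k)}(u_k)\ge F^*+\sum_kE_\pi\langle\bar v_k,u_k-u^*\rangle\ge F^*-2D\sum_{m=1}^n\Big(\frac{CF^*}{nm}\Big)^{1/2}.$$

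Finally, $\sum_{m\le n}m^{-1/2}\le2\sqrt n$. □

### 4.3 *The main testing result*

Write $B_\varepsilon(\theta)=\{\theta'\in\Theta:\|\theta'-\theta\|_\infty\le\varepsilon\}$.

THEOREM 4.1. *Assume* A(i)–(iii) *and* B. *Let $\Theta_1,\Theta_2\subset\Theta$ be nonempty, closed and convex, and put $\kappa^*=\kappa(\Theta_1,\Theta_2)$.*

(a) *Every test, even one that uses the observation scheme, has maximal error probability at least*

$$\tfrac12\exp\{-\kappa^*-C\sqrt{\kappa^*}\}.$$

(b) *For a suitable constant $\lambda_0$, the direct test has maximal error probability at most $Ce^{-c\kappa^*}$.*

(c) *Assume also* A(iv), *and let $0<\varepsilon\le c$. At each $\theta\in\Theta_j$, the error probability of the refined test is at most*

$$\mathcal N(\varepsilon)\exp\Big\{-(1-C\varepsilon)\,\kappa\big(\Theta_j\cap B_\varepsilon(\theta),\,\Theta_{3-j}\big)+\frac C\varepsilon\Big\}.$$

*Consequently, under* A(iv), *the logarithm of the minimax error probability is $-(1+o(1))\kappa^*$ as $\kappa^*\to\infty$, uniformly over observation schemes and pairs $\Theta_1,\Theta_2$.*

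PROOF. (a) This is the usual change of measure. Fix $z$ with $\kappa(z)>0$, the other case being trivial, and let $s$ maximize $\kappa_s(z)$. Put $\Lambda=\sum_il_i(z)$, and let $R$ be the product law with density $e^{s\Lambda+\kappa(z)}$ relative to $P_{\theta_1}$. Optimality of $s$ gives $E_R\Lambda=0$. Hence

$$E_R\Lambda^2\le\sum_iE_R\,l_i^2\le C\mu(u^2)\le C\kappa(z).$$

The sum of the two error probabilities of any test is at least

$$\int\min(dP_{\theta_1},dP_{\theta_2})\ge e^{-\kappa(z)}E_Re^{-|\Lambda|}\ge e^{-\kappa(z)-C\sqrt{\kappa(z)}}.$$

Let $\kappa(z)$ approach $\kappa^*$.

For the upper bounds, consider one comparison between sets $A_1,A_2$ as in Subsection 4.2, with $\theta\in A_1$. The case $\theta\in A_2$ follows by exchanging the sets.

Abbreviate $G=G^1_{\pi(k)}(\cdot\,;z_k)$ and $\nabla=\nabla^1_{\pi(k)}(z_k)$. The function $G$ is concave by A(iii), and projection does not increase distances. Therefore

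$$G(\theta)-G(\theta_{1,k})\le\langle\nabla,\theta-\theta_{1,k}\rangle\le\frac\lambda2\big(\|\theta_{1,k}-\theta\|^2-\|\theta_{1,k+1}-\theta\|^2\big)+\frac{\|\nabla\|^2}{2\lambda}.$$

Summing over $k$ yields

$$S^\pi\le\frac{\lambda D^2}2+\sum_kU_{\pi(k)}(z_k). \tag{4.6}$$

Take $s,\lambda,a$ as in Lemma 4.3, and let $C_2$ be the Lipschitz constant in Lemma 4.1. On the closed convex set $\Delta=A_2-A_1$, define

$$F_i(u)=\Phi\big(ae^{-C_2\varepsilon}q_{i,s,z_1}(u)\big).$$

For any $z\in A_1\times A_2$ with difference $u$, Lemma 4.1 gives

$$ae^{-2C_2\varepsilon}\{1-\rho_{i,s}(z)\}\le ae^{-C_2\varepsilon}q_{i,s,z_1}(u)\le a\{1-\rho_{i,s}(z)\}\le 1-c. \tag{4.7}$$

The nonnegative quadratic form $q=q_{i,s,z_1}$ is bounded by $C\|\cdot\|^2$, so $\|\nabla q\|^2\le Cq$. Thus the $F_i$ satisfy the conditions of Lemma 4.4.

For fixed $\pi$, individual $\pi(k)$ is independent of its predecessors, which determine $z_k$ and its difference $u_k$. Lemma 4.3 and (4.7) show that $\exp\{sU_{\pi(k)}(z_k)+F_{\pi(k)}(u_k)\}$ has conditional expectation at most one. By (4.6),

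$$E_\theta\exp\Big\{sS^\pi+\sum_kF_{\pi(k)}(u_k)\Big\}\le e^{\lambda D^2/2}.$$

Average over $\pi$ and use convexity of the exponential. Then apply Lemma 4.4 with the data held fixed. This gives

$$P_\theta(S\ge0)\le E_\theta e^{sS}\le\exp\{\lambda D^2/2-F^*+C\sqrt{F^*}\}. \tag{4.8}$$

(b) Take $A_j=\Theta_j$ and $\varepsilon=|I|$. Choose a small constant $s$ and a large constant $\lambda_0$ so that $\beta\le1/2$. By (4.3), (4.7) and Lemma 4.2(a), $F^*\ge c\kappa^*$. The claim follows from (4.8), since $C\sqrt{x}\le x/2+C^2/2$.

(c) Let $A_1,A_2$ be cells and $\lambda=1/\varepsilon$, and choose $s$ by Lemma 4.2(b). This choice is used only in the analysis. Now $a\ge1-C\varepsilon$, so (4.3) and (4.7) give

$$F^*\ge(1-C\varepsilon)\kappa(A_1,A_2).$$

Since $C\sqrt x\le\varepsilon x+C^2/(4\varepsilon)$, the bound (4.8) is at most

$$\exp\{-(1-C\varepsilon)\kappa(A_1,A_2)+C/\varepsilon\}.$$

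Fix a cell of $\Theta_j$ containing $\theta$. It is contained in $B_\varepsilon(\theta)$. The refined test can err only if this cell loses one of its at most $\mathcal N(\varepsilon)$ comparisons. This proves (c), and the last assertion follows from (a) and (c). □

*Remark.* For a Sobolev ball of order $m>1/2$ on an interval, $\log\mathcal N(\varepsilon)=O(\varepsilon^{-1/m})$ (Birman and Solomjak (1967)). If $m\ge1$, taking $\varepsilon$ of order $(1+\kappa^*)^{-1/2}$ shows that the logarithm of the minimax error probability is $-\kappa^*+O(1+\sqrt{\kappa^*})$.

## 5. Minimax estimation of linear functionals

Let $\ell$ be a continuous linear functional on $H$. For $W\subset\Theta$ and $r>0$, put

$$K_W(r)=\inf\{\kappa(\theta',\theta''):\ \theta'\in W,\ \theta''\in\Theta,\ |\ell(\theta'')-\ell(\theta')|\ge2r\},$$

with $\inf\emptyset=\infty$. If $r>\omega(L)$, then $K_\Theta(r)\ge L$. Moving $\theta''$ towards $\theta'$ and using Lemma 4.2(c) gives, for $t\ge1$ and small $\delta>0$,

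$$K_W(tr)\ge ct^2K_W(r),\qquad\omega(tL)\le C\sqrt t\,\omega(L),\qquad\omega((1-\delta)L)\ge(1-C\delta)\,\omega(L). \tag{5.1}$$

THEOREM 5.1. *Assume* A(i)–(iii) *and* B. *The following estimators can be constructed without knowledge of the laws of censoring and covariates.*

(a) *There is an estimator $\tilde\ell$ such that, for all $\theta\in\Theta$ and $L\ge1$,*

$$P_\theta\{|\tilde\ell-\ell(\theta)|>C\omega(L)\}\le e^{-L}.$$

(b) *Assume also* A(iv). *For each $r>0$ and $0<\eta\le1/2$, there is an estimator $\hat\ell$ such that, for all $\theta\in\Theta$,*

$$P_\theta\{|\hat\ell-\ell(\theta)|>(1+\eta)r\}\le C_\eta\exp\{-(1-\eta)K_{B_\eta(\theta)}(r)\}.$$

*Here $C_\eta$ depends only on $\eta,D,I,\psi,M$ and the function $\mathcal N$.*

PROOF. We test between subsets of $\Theta$ of the form $\{\ell\le a\}$ and $\{\ell\ge a'\}$. If one is empty, we choose the other. For (a), use direct tests and set $W=\Theta$. For (b), use refined tests and set $W=B_\eta(\theta)$, taking $\varepsilon\le\eta$ so small that $C\varepsilon\le\eta$ in Theorem 4.1(c). Below, $C'$ is a constant of type $C$ in case (a) and of type $C_\eta$ in case (b).

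*A preliminary estimator.* Let $J_0$ be the closure of $\ell(\Theta)$ and $w_0$ its length, which we may assume positive. Put $w_k=2^{-k}w_0$. At level $k\ge1$, test $\{\ell\le a\}$ against $\{\ell\ge a+w_k\}$ for each $a\in w_k\mathbb Z$.

Call $x$ *contradicted* at level $k$ if there is a grid interval $[a,a+w_k]\subset[x-4w_k,x+4w_k]$ for which one of the following holds:

- $x\le a$ and the test chooses the upper set;
- $x\ge a+w_k$ and the test chooses the lower set.

Let $J_k$ consist of the points of $J_0$ not contradicted at levels $1,\dots,k$. Two points whose distance lies in $[2w_j,4w_j]$ enclose a grid interval of level $j$, so one of them is contradicted at that level. Hence $J_k$ has diameter at most $2w_k$.

Define $\tilde\ell$ as the supremum of $\inf J_k$ over the nonempty $J_k$. It belongs to the closure of each of them. At most eight tests per level can contradict $\ell(\theta)$. Theorem 4.1 therefore gives

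$$P_\theta\{|\tilde\ell-\ell(\theta)|>2w_k\}\le C'\sum_{j=1}^ke^{-cK_W(w_j/2)}.$$

For $r<w_0$, choose $k$ with $r/2<2w_k\le r$ and sum the series using (5.1). We obtain

$$P_\theta\{|\tilde\ell-\ell(\theta)|>r\}\le C'e^{-cK_W(r/8)}. \tag{5.2}$$

The summation may assume $K_W(r/8)\ge1$, since otherwise (5.2) holds by enlarging $C'$. For $r\ge w_0$, the left side is zero.

*Part* (a). Let $r>\omega(L)$. By (5.1) and (5.2), the probability of an error greater than $8tr$ is at most $Ce^{-ct^2L}$. For a large constant $t$, this is at most $e^{-L}$ for all $L\ge1$. Let $r$ decrease to $\omega(L)$.

*Part* (b). By (5.1) and (5.2), there is a constant $t$ with

$$P_\theta\{|\tilde\ell-\ell(\theta)|>tr\}\le C_\eta e^{-K_W(r)}.$$

For each $a\in\eta r\mathbb Z$, test $\{\ell\le a-r\}$ against $\{\ell\ge a+r\}$. Let $\hat\ell$ be the smallest grid point within $(t+2)r$ of $\tilde\ell$ whose test chooses the lower set. If there is none, put $\hat\ell=\tilde\ell$.

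Suppose that $|\tilde\ell-\ell(\theta)|\le tr$ and that all tests with $r\le|a-\ell(\theta)|\le(2t+2)r$ are correct. Then

$$\ell(\theta)-r<\hat\ell<\ell(\theta)+(1+\eta)r .$$

There are at most $C/\eta$ such tests, and Theorem 4.1(c) bounds each error probability. □

Define the minimax half-width by

$$r^*(L)=\inf\Big\{r\ge0:\ \text{some estimator }\bar\ell\text{ satisfies }\sup_{\theta\in\Theta}P_\theta\{|\bar\ell-\ell(\theta)|>r\}\le e^{-L}\Big\}.$$

In this definition the estimator may use the observation scheme.

THEOREM 5.2. *Under* A(i)–(iii) *and* B, *for every $L\ge1$,*

$$c\,\omega(L)\le r^*(L)\le C\,\omega(L),$$

*and the minimax mean squared error lies between $c\,\omega(1)^2$ and $C\,\omega(1)^2$.*

*If* A(iv) *also holds, then for every $\eta>0$ there is $L_\eta$ such that*

$$(1-\eta)\,\omega(L)\le r^*(L)\le(1+\eta)\,\omega(L)\qquad\text{for all }L\ge L_\eta .$$

*The threshold $L_\eta$ does not depend on $n$, on $\ell$ or on the observation scheme.*

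PROOF. An estimator with half-width less than $|\ell(\theta_2)-\ell(\theta_1)|/2$ gives a test between $\theta_1$ and $\theta_2$. Theorem 4.1(a), applied to single points, thus shows that

$$r^*(L)\ge\omega(L')\quad\text{whenever}\quad L'+C\sqrt{L'}+\log2<L. \tag{5.3}$$

Take $L'=cL$ and use (5.1) to get the first lower bound. Pairs with $\kappa\le1$ give the lower bound for mean squared error in the same way. Theorem 5.1(a) gives the upper bound for $r^*(L)$. Integrating its tail bound, with $\omega(L)\le C\sqrt L\,\omega(1)$, gives the upper bound for mean squared error.

Now assume A(iv) and fix a small $\delta>0$. For large $L$, (5.3) applies with $L'=(1-\delta)L$. By (5.1), $r^*(L)\ge(1-C\delta)\omega(L)$.

Conversely, let $r>\omega(L/(1-\delta)^2)$. Theorem 5.1(b) provides an estimator whose error exceeds $(1+\delta)r$ with probability at most $C_\delta e^{-L/(1-\delta)}$. This is at most $e^{-L}$ for large $L$. Using (5.1) twice,

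$$r^*(L)\le(1+\delta)(1-C\delta)^{-2}\omega(L).$$

Choose $\delta$ small in terms of $\eta$. □

## 6. Examples

*Example* 6.1. (Censored lifetimes) Let $X_i(t)=t$ and $\psi=\exp$, and let $Y_i$ indicate that individual $i$ is at risk. Assumptions B hold with $M=\max(1,T)$ for independent individuals with independent, noninformative censoring. Delayed entry is included by conditioning on the entry times and on survival until entry.

Let $\Theta$ be a centered Sobolev ball of order $m>1/2$, and let $y(t)=\sum_iE_{\theta^\circ}Y_i(t)$. Lemma 4.2(a) and Theorem 5.2 give

$$r^*(L)\asymp\sup\Big\{\ell(u):\ \|u\|\le1,\ \int_0^Tu^2y\,dt\le L\Big\},\qquad L\ge1,$$

for every $y$ and every continuous $\ell$.

If $y$ is bounded below by a multiple of $n$, the Sobolev interpolation inequality bounds this by a multiple of $(L/n)^{(2m-1)/(4m)}$ for point evaluations. Applying Theorem 5.1(a) on a grid of polynomial size, and using Hölder continuity, gives the uniform rate $(\log n/n)^{(2m-1)/(4m)}$. For the same smoothness, Theorem 4.2 of Antoniadis (1989) gives at best $n^{-(2m-1)/(4m+2)}$.

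Exact constants are available even where the risk set vanishes. Take $\Theta=\{|\theta|\le B,\ |\theta'|\le Q\}\subset H^1$ and $\ell(\theta)=\theta(T)$. Let the individuals be identically distributed and enter at time zero. Suppose that the censoring survival function satisfies $\bar G(t)\sim g_0(T-t)^\gamma$ as $t\uparrow T$, where $g_0>0$ and $\gamma\ge0$. Let $f_*$ be the minimum over $\Theta$ of the lifetime density at $T$.

A pair with $|u(T)|\ge2r$ satisfies $|u(t)|\ge2\{r-Q(T-t)\}_+$. Equality holds for two functions that agree until $T-r/Q$ and then have slopes $\pm Q$. Such pairs exist within uniform distance $O(r)$ of any element of $\Theta$. Moreover, $\kappa/n\to0$ forces $\|u\|_\infty\to0$. Formula (4.4) therefore gives, as $r\to0$,

$$K_\Theta(r)\sim\frac{nf_*g_0}{2}\int_0^{r/Q}(r-Qv)^2v^\gamma\,dv .$$

Hence, when $L\to\infty$ and $L/n\to0$,

$$r^*(L)\sim\left\{\frac{(\gamma+1)(\gamma+2)(\gamma+3)\,Q^{\gamma+1}L}{f_*\,g_0\,n}\right\}^{1/(\gamma+3)}.$$

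*Example* 6.2. (Covariates and competing risks) On a $p$-dimensional cube, Sobolev balls of order greater than $p/2$ satisfy Assumptions A with $\psi=\exp$. So do their closed convex subsets, including those defined by monotonicity. Proportional hazards models $\theta(t,x)=\theta^{(0)}(t)+\sum_j\theta^{(j)}(x_j)$ are covered when each component lies in a univariate Sobolev ball of order greater than $1/2$. No condition on the joint distribution of the covariates is needed.

For competing risks, include the cause in the argument of $\theta$, and sum $N_i(f)$ and $\nu_i(f)$ over causes. Formula (4.1) remains valid because the components do not jump together, and the proofs are unchanged. With $\psi(x)=x$, the theorems apply to cumulative hazards over convex classes of hazards bounded away from zero.

*Example* 6.3. (Poisson processes) Suppose that $X_i,Y_i$ are known at time zero, with $\int Y_i\le M_0$, so that $N_i$ is conditionally Poisson. Stop each process at its $M$-th jump, where $M\ge M_0$. This inserts the indicator of $\{N_i(t-)<M\}$ in (4.2).

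Given $X_i,Y_i$, and under the normalized weight $e^{s\,l_{i,t-}}$, the count $N_i(t-)$ is Poisson with mean at most $m_0=M_0\max_I\psi$. Stopping thus reduces $1-\rho_{i,s}$ by a fraction at most $P\{\mathrm{Poisson}(m_0)\ge M\}$. Also $\rho_{i,s}\ge e^{-m_0}$. By (4.3), a sufficiently large fixed $M$ retains any prescribed fraction, less than one, of $\kappa$. Theorem 5.1 therefore holds with the information of the unstopped processes.

*Example* 6.4. (Failure of penalized maximum likelihood) The following construction uses the incidental parameter bias of Neyman and Scott (1948). Observe $n$ Poisson processes on $[0,1]$, with $Y_i=1$ and $\psi=\exp$. Here the ordinary log-likelihood and the weighted one of Antoniadis (1989) are proportional.

Put $k=\lfloor n/2\rfloor$ and $a=n^{1/5}$. Take disjoint intervals $E_1,\dots,E_k$ of length $1/n$ and $E_0$ of length $a/n$. Let $H$ consist of the functions equal to $b+t_j$ on $E_j$ for $j\ge1$, to $t_0$ on $E_0$, and to zero elsewhere, with $\sum_{j\ge1}t_j=0$. Define

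$$\|\theta\|^2=2\Big(b^2+\sum_{j\ge0}t_j^2\Big),\qquad\ell(\theta)=\sqrt k\,b+\sqrt a\,t_0 .$$

Let $\Theta$ be the ball of radius 2. Since $n\int u^2\ge\ell(u)^2/2$, the processes stopped at their first jump have $\omega(1)\le C$. Our estimator $\tilde\ell$ thus has bounded mean squared error, uniformly in $n$.

Let the true $\theta$ have $t_0=1$ and all other coordinates zero. Let $\hat\theta_\lambda$ maximize the full log-likelihood minus $\lambda\|\cdot\|^2/4$. We claim that, with probability tending to one,

$$\ell(\hat\theta_\lambda)-\ell(\theta)\le-c\,n^{1/10}\qquad\text{for all }\lambda>0. \tag{6.1}$$

Let $n_j$ be the total count in $E_j$, and let $\bar n$ be the mean of $n_1,\dots,n_k$. With probability tending to one,

$$|\bar n-1|\le n^{-1/2}\log n,\qquad|\log(n_0/a)-1|\le a^{-1/2}\log n,$$

and each of the values 0 and 1 occurs at least $k/3$ times among $n_1,\dots,n_k$. We work on this event.

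Put $V=k^{-1}\sum_{j\ge1}e^{t_j}$, so that $V\ge1$. The coordinates of $\hat\theta_\lambda$ satisfy

$$e^bV+\lambda b/k=\bar n,\qquad ae^{t_0}+\lambda t_0=n_0,$$

and $n_j-e^{b+t_j}-\lambda t_j$ is the same for all $j\ge1$. The first two equations show that both $\sqrt k\,b$ and $\sqrt a\,(t_0-1)$ are at most $\log n$.

If $\lambda\ge a$, the second equation forces $t_0<0.8$ for large $n$, which gives (6.1).

If $\lambda<a$, note that $t_j$ is an increasing function of $n_j$. Its values $\tau_0<\tau_1$ at counts 0 and 1 satisfy $\tau_0\le0$ and

$$e^{b+\tau_1}-e^{b+\tau_0}+\lambda(\tau_1-\tau_0)=1 .$$

As $b\le1$, it follows that $\tau_1-\tau_0\ge1/(e^2+a)$. Therefore $V-1=k^{-1}\sum_{j\ge1}\varphi(t_j)\ge ca^{-2}$. Since $a^{-2}$ is of larger order than $n^{-1/2}\log n$, the first equation gives $b\le-ca^{-2}$. Thus $\sqrt k\,b\le-cn^{1/10}$, and (6.1) follows again.

*Example* 6.5. (Sobolev order below 1/2) Let $0<m<1/2$, $\psi=\exp$ and

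$$\Theta=\{\theta:\ \|\theta\|_\infty\le1,\ \|\theta\|_{H^m[0,1]}\le1\}.$$

Then the conclusion of Theorem 4.1(b) fails. Let $E$ be a union of $k$ disjoint intervals of length $\delta$. Put $Y_i=\mathbf 1_E/|E|$ until the first jump of $N_i$, and zero afterwards. Take

$$\Theta_1=\{0\},\qquad\Theta_2=\Big\{\theta\in\Theta:\ |E|^{-1}\int_E\theta\le-1/10\Big\}.$$

Lemma 4.2(a), which does not use the Hilbert structure, gives $\kappa(\Theta_1,\Theta_2)\ge cn$.

Give $e^\theta$ independent equiprobable values $1/2$ and $3/2$ on the intervals, and the value 1 elsewhere. The indicator of each interval has $H^m$ norm $O(\delta^{1/2-m})$, so all these functions lie in $\Theta$ when $\delta$ is small in terms of $k$. Since $\frac12\log\frac34<-1/10$, they lie in $\Theta_2$ with probability tending to one as $k\to\infty$.

Even for the unstopped Poisson processes, the total counts in the intervals are sufficient. Under the mixture they are independent, and each is within total variation distance $O(n^2/k^2)$ of its law under $\theta=0$. The distance between the joint laws is therefore $O(n^2/k)$. For large $k$, every test has maximal error probability at least $1/3$, although $\kappa(\Theta_1,\Theta_2)\ge cn$.

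## 7. General remarks

Under Assumptions A and B, Theorem 5.2 reduces the minimax problem for a linear functional to the deterministic extremal problem (1.1). Censoring affects the answer only through $\kappa$. By Theorem 5.1(b), knowledge of the censoring and covariate laws is not needed to attain the exponent at a prescribed tolerance $r$, up to the factors $1\pm\eta$. It is needed in our argument to convert a prescribed level $L$ into the exact tolerance.

The refined procedure is not intended for computation. The covering can be large, and the statistic averages over all orderings. For identically distributed individuals one ordering suffices, because the functions $F_i$ coincide and Lemma 4.4 is unnecessary. The direct test then takes $n$ projected gradient steps for each hypothesis.

The class $\Theta$ must be known, and the estimator depends on $\ell$. Independence between individuals is used in (4.8), so the results do not cover every predictable exposure permitted in Aalen's model. We do not know whether A(iv) can be removed from the statements with exact constants.
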